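# Two Exact Weights: Short Proofs of the Guided Clock Barrier and of Fitted-CFG Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang [1] proved two theorems about classifier-free guidance (CFG) on a Gaussian model. The guided clock barrier gives three step sizes at which DDIM with guidance breaks down. The crossover theorem shows that a fitted replacement is first-order accurate, uniformly in the terminal noise level. We give simpler, self-contained proofs of both at full strength.

For the barrier, one substitution turns the residual recursion into multiplication by $1-\tau$, and each threshold becomes a linear inequality in $\tau$. For accuracy, we vary the guidance weight $w$ instead of the step $h$. The fitted scheme is exact at $w=0$ and also at $w=-2$. Its global log-error is convex in $w$, with a second derivative bounded by a telescoping sum. These facts give the theorem without a local truncation expansion or a quadrature estimate. They also remove the restriction $h\le1$ and make the Wasserstein bound linear, rather than exponential, in $w(w+2)$.

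## 1 Introduction

A deterministic diffusion sampler follows an ODE from a large noise level down to a floor $\sigma_{\min}$. Without guidance, DDIM [3] is exact in directions normal to a flat data manifold [2]. Zhang [1] showed that CFG [4] with weight $w$ destroys this exactness in directions where the class is degenerate and the marginal is not. On coarse meshes the residual then diverges as $\sigma_{\min}\to0$ [1, Theorem 1]. Changing one coefficient restores first-order accuracy [1, Theorem 2]. We ask: *how little is needed to prove these two theorems?*

**The barrier is one Euler step.** The proof in [1] starts from the factor multiplying the state. It splits into cases by the sign of that factor, solves for each threshold, and compares the answers. The residual obeys a simpler recursion: forward Euler for $z'=-z$ with step $\tau=w(e^h-1)$. The thresholds are $\tau=1$, $2$ and $2+2/(w-1)$, already in order.

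**The repair is exact at two weights.** The accuracy theorem carries the analytic work of [1]. Its proof expands each local defect in $h$ with an integral remainder. That remainder contains two shifted logistic densities, which are summed by a rectangle rule for functions of bounded variation. The factor $w(w+2)$ appears at the end of the calculation.

We start from that factor, whose roots are weights at which the scheme makes no error. A function that vanishes at $-2$ and $0$, and has second derivative in $[0,M]$, lies between $0$ and $Mw(w+2)/2$ for $w\ge0$. It only remains to find $M$, and one use of the arithmetic–geometric mean inequality does so.

**Contributions.**

- **The barrier without branches.** All parts of the barrier follow from one recursion (Theorem 1).
- **Accuracy from convexity.** The global error is bounded directly, for every $h>0$ and with a smaller constant (Theorem 2).

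The proofs are in Appendix A. They use no result from [1] or from any other paper.

## 2 The guided flow and its one-step factors

**The flow and the two schemes.** Let $D_{\rm c}$ and $D_{\rm u}$ be the posterior means of the class law and the marginal law under additive $\mathcal N(0,\sigma^2I)$ noise. The guided flow is

$$
\frac{dx}{d\sigma}=\eta_w:=\frac{x-(1+w)D_{\rm c}+wD_{\rm u}}{\sigma},
$$

and $\eta_w$ is called the residual. Fix $h>0$, put $r=e^{-h}$, and use the mesh $\sigma_n=r^n\sigma_0$ for $0\le n\le K$, with $\sigma_K=\sigma_{\min}$. Both schemes have the form

$$
x_{n+1}=D_{\rm c}+r(x_n-D_{\rm c})+\alpha\,(D_{\rm u}-D_{\rm c}),\tag{1}
$$

with the denoisers evaluated at $(x_n,\sigma_n)$. The *CFG step* $x_{n+1}=x_n+(\sigma_{n+1}-\sigma_n)\eta_w$ has $\alpha=w(r-1)$. The *fitted step* of [1] has $\alpha=r^{1+w}-r$.

**The model problem.** Both theorems concern a single coordinate.

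**Hypothesis 1** (discriminative coordinate). The class and marginal laws are centered Gaussians with commuting covariances. The coordinate $\xi$ lies along a common eigenvector with class variance $0$ and marginal variance $b>0$.

Write

$$
u=\frac b{\sigma^2},\qquad q=\frac u{1+u},\qquad z=\frac\xi\sigma,
$$

with a subscript $n$ for values at $\sigma_n$. Note that $u_{n+1}=r^{-2}u_n$. A centered Gaussian of variance $c$ has posterior mean $c\xi/(c+\sigma^2)$, so

$$
D_{\rm c}=0,\qquad D_{\rm u}=q\xi,\qquad \eta_w=(1+wq)z .
$$

The *pure discriminative layer* is the limiting model $q\equiv1$. The quantity called $B$ in [1] is $1-q$.

**Three factors.** The flow reads $\sigma\,dz/d\sigma=wqz$. Since $\sigma\,\frac{d}{d\sigma}\log(1+u)=-2q$, its solutions are the multiples of $(1+u)^{-w/2}$. The update (1) reads $z_{n+1}=(1+\alpha q_n/r)z_n$. With $\tau:=w(e^h-1)$, one step therefore multiplies $z$ by

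$$
\underbrace{\left(\frac{1+r^{-2}u_n}{1+u_n}\right)^{-w/2}}_{\text{exact}},\qquad
\underbrace{1-\tau q_n}_{\text{CFG}},\qquad
\underbrace{\frac{1+r^{w}u_n}{1+u_n}}_{\text{fitted}} .\tag{2}
$$

The factors for $\xi$ are $r$ times these.

## 3 The barrier and the accuracy of the fitted step

**The CFG step.** On the pure layer, CFG multiplies $\xi$ by

$$
G=r(1-\tau)=(1+w)e^{-h}-w .
$$

For $\xi_0\ne0$, the *amplification certificate* of a run is $\max_n|\eta_w(\xi_n,\sigma_n)|/|\eta_w(\xi_0,\sigma_0)|$.

**Theorem 1** (guided clock barrier; [1, Theorem 1]). *Run the CFG step on the pure discriminative layer with $w>0$. Define*

$$
h_\flat=\log\Big(1+\frac1w\Big),\qquad
h_\sharp=\log\Big(1+\frac2w\Big),\qquad
h_\infty=\log\frac{w+1}{w-1}\quad(w>1).
$$

*These satisfy $h_\flat<h_\sharp<h_\infty$, and as $w\to\infty$ they are asymptotic to $1/w$, $2/w$ and $2/w$.*

*(a) Sign. We have $G>0$ exactly when $h<h_\flat$, that is, when $w<1/(e^h-1)$. If $h>h_\flat$, each step reverses the sign of $\xi$.*

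*(b) Residual amplification. Each step multiplies $|\eta_w|$ by $|G|e^h$. This is at most $1$ exactly when $h\le h_\sharp$, that is, when $w\le2/(e^h-1)$. If $h>h_\sharp$, it equals $we^h-(1+w)>1$. In that case, between mesh points $\varepsilon\sqrt b$ and $\sigma_{\min}$, with $\Lambda_\varepsilon=\log(\varepsilon\sqrt b/\sigma_{\min})$, the residual grows by*

$$
\big(we^h-(1+w)\big)^{\Lambda_\varepsilon/h}
=\Big(\frac{\varepsilon\sqrt b}{\sigma_{\min}}\Big)^{\rho},
\qquad
\rho=\frac{\log(we^h-(1+w))}{h}>0,\tag{3}
$$

*so the certificate diverges as $\sigma_{\min}\to0$ with $\varepsilon$ and $h$ fixed.*

*(c) Absolute stability. If $w\le1$, then $|G|\le1$ for every $h$. If $w>1$, then $|G|\le1$ exactly when $h\le h_\infty$.*

Part (b) in [1] also notes that, on this window, the true one-step factor is within $O(\varepsilon^2)$ of the pure-layer factor. The proof there leaves this clause to the reader. We record it separately and check that these errors do not accumulate.

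**Proposition 1** (the window at finite $b$). *Under Hypothesis 1, let $w>0$ and $\sigma_0=\varepsilon\sqrt b$. Then $1-q_n\le\varepsilon^2/(1+\varepsilon^2)$. The exact factor for $\xi$ lies in $[r^{1+w},(1+\varepsilon^2)^{w/2}r^{1+w}]$, and the CFG factor lies in $[G,G+w\varepsilon^2]$.*

*If also $h>h_\sharp$ and $\varepsilon\le1$, the growth of the CFG residual is within two positive constant multiples of (3), with constants independent of $K$.*

**The fitted step.** The exact and fitted factors in (2) are positive for every real $w$, and they coincide at $w=0$ and at $w=-2$. The weight $-2$ is outside the range used for guidance, but it controls the error inside that range.

**Theorem 2** (first-order accuracy on the crossover). *Under Hypothesis 1, let $w\ge0$ and $h>0$. Start the fitted scheme and the exact flow from the same $\xi_0$. Then $\xi_K^{\rm fit}=\Theta_K\,\xi_K^{\rm ex}$, where $\Theta_K$ is deterministic and*

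$$
0\le\log\Theta_K\le\Delta:=\frac{2+h}{8}\,w(w+2)\,h .\tag{4}
$$

*If $\xi_0$ is random with finite second moment, then*

$$
W_2\big(\mathrm{Law}(\xi_K^{\rm fit}),\mathrm{Law}(\xi_K^{\rm ex})\big)
\le\frac{\sigma_K}{\sigma_0}\,\Delta\,\big(\mathbb E|\xi_0|^2\big)^{1/2}.\tag{5}
$$

*The number $\Delta$ does not depend on $b$, $K$ or $\sigma_{\min}$.*

**Remark 1** (the original statement). Theorem 2 of [1] assumes $h\le1$. It has $\frac{1+h}4w(w+2)h$ in place of $\Delta$ in (4), and $e^{w(w+2)h/2}-1$ in place of $(\sigma_K/\sigma_0)\Delta$ in (5). It follows from ours because $\frac{2+h}8\le\frac{1+h}4\le\frac12$ for $h\le1$, $\sigma_K\le\sigma_0$, and $t\le e^t-1$.

## 4 Closed-form diagnostics

**The leading constant.** At $w=2$ the product of the ratios of fitted to exact factors telescopes:

$$
\Theta_K=\frac{1+r^2u_0}{1+u_0}\cdot\frac{1+u_K}{1+r^2u_K}.
$$

Over a full crossover, $u_0\to0$ and $u_K\to\infty$, so $\log\Theta_K\to2h$. The bound (4) is $2h+h^2$. Hence the constant $1/4$ in its leading term $w(w+2)h/4$ cannot be lowered.

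**Large guidance.** Take $K=1$ and let $w\to\infty$. By (2), the exact value tends to $0$ and the fitted value tends to $r\xi_0/(1+u_0)$. This gap does not vanish with $h$, so no first-order bound can be uniform in $w$.

## 5 Related work

The model, the fitted scheme and both original theorems are due to Zhang [1], building on [2]. The proofs in [1] are the only earlier ones we know. The factors (2) appear there in other notation. That paper also uses convexity of the local defect, in $h$, and obtains its $W_2$ bound by coupling through the initial value, as we do. The sum in our proof of Theorem 2 is the logistic sum that it estimates by quadrature. What we add is the second exact weight, convexity in $w$, the telescoping bound, and the use of $\tau$ for the barrier.

Our tools are classical. Dividing by $\sigma$ is the integrating factor behind data-prediction solvers such as DPM-Solver++ [5]. The values $1$ and $2$ are the textbook positivity and stability limits of forward Euler [6]. Our convexity step is the usual error bound for linear interpolation, applied outside the interval between the nodes.

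Gaussian guided flows were solved in closed form by Bradley and Nakkiran [7]. Discretization effects of strong guidance are also studied by Wu et al. [8] for Gaussian mixtures, and Porteous et al. [9] study forward-Euler instability in posterior sampling.

## 6 Discussion and limitations

**What is proved.** Theorem 1 and Proposition 1 contain every assertion of [1, Theorem 1]. Theorem 2 implies [1, Theorem 2].

**What is simpler.** The original proof of the barrier was already short and elementary, so the gain there is modest: the sign cases and the separate comparison of thresholds disappear. The larger gain is in the accuracy theorem.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Object | $K$ local defects, as functions of $h$ and position | one global error, as a function of $w$ |
| Starting facts | value and first derivative at $h=0$ | two zeros, seen by substitution |
| Second derivative | two oppositely shifted kernels | one kernel, since the exact flow drops out |
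| Sum over the mesh | kernel's integral, its total variation, rectangle bound | AM–GM and telescoping |
| Conclusion | integrate the Taylor remainder | convexity |

**What is not claimed.** Like the originals, these theorems concern one discriminative Gaussian coordinate and a uniform logarithmic mesh. They say nothing about tangential directions, learned denoisers or image quality.

## Reproducibility statement

No experiments or computer calculations are used. Section 2 and Appendix A contain the complete arguments.

## Appendix A: Deferred proofs

**Proof of Theorem 1.** By (2) with $q\equiv1$, a step multiplies $\eta_w=(1+w)z$ by $1-\tau$, and multiplies $\xi$ by $G=(1-\tau)/(1+\tau/w)$. Since $\tau>0$,

$$
G>0\iff\tau<1,\qquad
|1-\tau|\le1\iff\tau\le2,\qquad
|G|\le1\iff(w-1)\tau\le2w .
$$

The last condition always holds for $w\le1$. The increasing map $\tau\mapsto h=\log(1+\tau/w)$ sends $1<2<2+\frac2{w-1}$ to $h_\flat<h_\sharp<h_\infty$, and $h\sim\tau/w$ for bounded $\tau$ as $w\to\infty$. For $\tau>1$ we have $G<0$. For $\tau>2$, each step multiplies $|\eta_w|$ by $\tau-1=e^{\rho h}$, and $\Lambda_\varepsilon/h$ steps give (3). ∎

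**Proof of Proposition 1.** Here $1/q_n=1+\varepsilon^2r^{2n}$. This gives the bound on $1-q_n$, and also $1\le q_{n+1}/q_n\le1+\varepsilon^2$. By (2), the exact and CFG factors for $\xi$ are

$$
r^{1+w}(q_{n+1}/q_n)^{w/2}\qquad\text{and}\qquad G+w(1-r)(1-q_n),
$$

which lie in the stated intervals.

Now let $\tau>2$ and $\varepsilon\le1$. Write $1-\tau q_n=(1-\tau)(1-\beta_n)$, where

$$
0<\beta_n=\frac{\tau}{\tau-1}(1-q_n)<\min(1,\,2\varepsilon^2r^{2n}).
$$

The $\beta_n$ are summable, so $\prod_{n<K}(1-\beta_n)$ decreases to a positive limit. The residual growth is (3) times this product times $(1+wq_K)/(1+wq_0)$, and the last factor lies in $[1,1+\varepsilon^2]$. ∎

**Proof of Theorem 2.** Fix $b$ and the mesh, and let $w$ range over $\mathbb R$. By (2), $\log\Theta_K$ equals

$$
L(w)=\sum_{n=0}^{K-1}\left[\log\frac{1+r^wu_n}{1+u_n}+\frac w2\log\frac{1+r^{-2}u_n}{1+u_n}\right].
$$

Every summand vanishes at $w=0$ and at $w=-2$. Put $v_n=r^wu_n$, so that $v_{n+1}=r^{-2}v_n$. The second term in the bracket is linear in $w$, hence

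$$
L''(w)=h^2\sum_{n=0}^{K-1}\frac{v_n}{(1+v_n)^2}.
$$

The numbers $1+rv_n$ and $r+v_n$ add up to $(1+r)(1+v_n)$, so AM–GM gives

$$
\frac{v_n}{(1+v_n)^2}
\le\frac{(1+r)^2\,v_n}{4(1+rv_n)(r+v_n)}
=\frac{1+r}{4(1-r)}\left(\frac1{1+rv_n}-\frac1{1+rv_{n+1}}\right).
$$

The differences telescope to at most $1$, and $\frac{1+r}{1-r}=1+\frac2{e^h-1}\le1+\frac2h$. Therefore

$$
0\le L''\le M:=\frac{h(2+h)}4 .
$$

Thus $L(w)$ and $\frac M2w(w+2)-L(w)$ are both convex, and both vanish at $-2$ and $0$. A convex function is nonnegative outside the interval between two of its zeros. Both are therefore nonnegative for $w\ge0$, which is (4).

For $w\ge0$ the fitted factor in (2) lies in $(0,1]$, so $|\xi_K^{\rm fit}|\le(\sigma_K/\sigma_0)|\xi_0|$. Hence

$$
|\xi_K^{\rm fit}-\xi_K^{\rm ex}|=(1-e^{-L(w)})\,|\xi_K^{\rm fit}|\le\Delta\,\frac{\sigma_K}{\sigma_0}\,|\xi_0| .
$$

The common initial value couples the two laws, and taking $L^2$ norms gives (5). ∎
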